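# Asymptotic functions under quasiconvexity: classification by calculus rules, uniqueness and a dichotomy for the existence of minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several asymptotic functions have been proposed for lower semicontinuous quasiconvex functions in finite dimensions. We determine all those that obey, as inequalities, four rules of the convex calculus: affine substitution, suprema, closed infimal images and closed decreasing limits. They are exactly the ones defined by inequalities of Jensen type. Adding homogeneity, a rule for linear perturbations and a normalization at the zero direction leaves a single extension of the recession function to proper functions, namely the $q$-asymptotic function. We then consider classes of quasiconvex functions that contain the affine functions and are stable under the four operations and under increasing affine changes of values. Such a class either contains every lower semicontinuous quasiconvex function, or else the positive parts of its proper members are convex up to a fixed power and a fixed factor. The second alternative occurs precisely when the convex criterion for a nonempty compact solution set holds throughout the class, on every closed convex constraint set.

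**Key words** Quasiconvexity; Asymptotic functions; Calculus rules; Jensen inequality; Existence of minimizers; Convexification.

**Mathematics subject classification** 90C26; 26B25; 49J52

## 1 Introduction

The recession function of a convex function decides whether the set of minimizers is nonempty and compact. It can also be followed through the operations by which optimization problems are built. Under mere quasiconvexity the usual asymptotic function loses the first property, and several substitutes have been put forward, see [1, 17, 11, 14, 13].

Flores-Bazán, Flores-Bazán and Vera [10] introduced
$$f_q^\infty(v)\doteq\sup_{x\in\operatorname{dom}f,\ t>0}\frac{f(x+tv)-f(x)}{t}.$$
They proved that a proper lower semicontinuous quasiconvex function has a nonempty bounded set of minimizers if and only if $f_q^\infty(v)>0$ for every $v\ne0$. They also proposed variants that depend on a level, and presented all these notions as attempts. Later, Hadjisavvas, Lara and Martínez-Legaz [14] defined a function $f^{qx}$ through the asymptotic cones of the sublevel sets. Recent uses of $f_q^\infty$ may be found in [15].

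These works start from a formula and derive its properties. We start from the calculus rules and ask two questions. Which asymptotic functions are compatible with the rules? On which classes of quasiconvex functions does the convex existence theory survive? We are not aware of an earlier classification of either kind. For lower semicontinuous functions on finite dimensional spaces, the answers are as follows.

- The asymptotic functions obeying the rules (R1)–(R4) of Section 2 are exactly those generated by Jensen-type conditions (Theorem 3.4).
- Under homogeneity, a rule for linear perturbations and a normalization at $v=0$, the only extension of the recession function to proper functions is $f_q^\infty$ (Theorem 4.1). Under covariance with respect to increasing changes of scale, and the corresponding normalization, there are nine possibilities. They all come from one function, which is $f^{qx}$ up to truncation at $\inf f$ (Theorem 4.3).
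- A class that contains the affine functions and is stable under the calculus consists of all functions, or of all quasiconvex functions, or else satisfies one uniform Hölder-type Jensen inequality (Theorem 5.2). Among classes of quasiconvex functions, the last case is exactly the one in which the convex existence criterion holds under constraints (Theorem 5.4).
- If any extension of the recession function satisfies the maximum rule with equality on the proper nonnegative members of such a quasiconvex class, then $f_q^\infty$ does so too (Theorem 5.7). On the class of all quasiconvex functions, no extension does.

The proof of the representation theorem adapts the construction behind the Galois connection between relations and the operations that preserve them [12, 6]. A related description of cones of functions stable under infima is due to Choquet and Deny [8]. Convexity with respect to a given mean is an old subject [2, 3, 5]; here such inequalities are derived from the calculus rather than assumed.

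Section 2 fixes the notation and states the rules. Section 3 contains the representation theorems, and Section 4 the two uniqueness results. Section 5 deals with classes of functions, existence of minimizers and exactness of the calculus, and includes an application to quasiconvex polynomials.

## 2 Basic definitions and preliminaries

Let $\mathcal L$ be the set of all lower semicontinuous (lsc) functions $f:\mathbb R^n\to\overline{\mathbb R}\doteq\mathbb R\cup\{\pm\infty\}$, where $n\ge1$ may vary. Set $S_\lambda(f)\doteq\{x: f(x)\le\lambda\}$. Let $\mathcal Q\subseteq\mathcal L$ consist of the quasiconvex functions, that is, those for which every $S_\lambda(f)$ is convex.

A function is *proper* if it never takes the value $-\infty$ and $\operatorname{dom}f\doteq\{f<+\infty\}$ is nonempty. We write $\operatorname{cl}f$ for the lsc hull, $f_+\doteq\max\{f,0\}$, and $\delta_C$ for the function equal to $0$ on $C$ and to $+\infty$ elsewhere. An empty supremum is $-\infty$. Given an affine map $A$, we denote its linear part by $A_0$ and put
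$$Af\doteq\operatorname{cl}\big(y\mapsto\inf\{f(x):Ax=y\}\big).$$

The asymptotic cone of a closed convex set $C$ is denoted by $C^\infty$, with $\emptyset^\infty=\emptyset$. The usual asymptotic function of $f$ is denoted by $f^\infty$. We use the following facts from [18, Section 8].

- A nonempty closed convex set $C$ is bounded if and only if $C^\infty=\{0\}$.
- If two closed convex sets $C,D$ meet, then $(C\cap D)^\infty=C^\infty\cap D^\infty$.
- If $f$ is proper, lsc and convex, then its nonempty sublevel sets all have the same asymptotic cone, and $f^\infty(v)=f'_+(x;v)$ for each $x\in\operatorname{dom}f$.

Here, as in [10],
$$f'_+(x;v)\doteq\sup_{t>0}\frac{f(x+tv)-f(x)}{t}$$
is the upper radial derivative.

**Definition 2.1.** *An asymptotic operator $T$ assigns a value $Tf(v)\in\overline{\mathbb R}$ to each $f\in\mathcal Q$ and each vector $v$ of the space on which $f$ is defined. We consider the following rules:*

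(R1) $T(f\circ A)(v)\le Tf(A_0v)$ *for every affine map $A$;*

(R2) $T(\sup_jf_j)(v)\le\sup_jTf_j(v)$ *for every family $(f_j)$, possibly empty;*

(R3) $T(Af)(A_0v)\le Tf(v)$ *for every affine map $A$;*

(R4) $T(\operatorname{cl}\inf_kf_k)(v)\le\sup_kTf_k(v)$ *whenever $f_1\ge f_2\ge\cdots$.*

The four operations preserve $\mathcal Q$. Indeed, convexity of sets is preserved by affine preimages and images, intersections, increasing unions and closures.

For $f\in\mathcal Q$ set
$$f_q^\infty(v)\doteq\inf\{\alpha\in\mathbb R:\ f(x+tv)\le f(x)+\alpha t\quad\forall\,x,\ \forall\,t>0\},\tag{1}$$
$$f_o^\infty(v)\doteq\inf\{\alpha\in\mathbb R:\ f(x+tv)\le\max\{f(x),\alpha\}\quad\forall\,x,\ \forall\,t>0\}.\tag{2}$$
Both infima are attained when they are finite. For proper $f$, (1) agrees with the formula in the Introduction, and it equals $f^\infty$ if $f$ is also convex. The cone
$$R_q(f)\doteq\{v:f_q^\infty(v)\le0\}$$
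is the intersection of the asymptotic cones of the nonempty sublevel sets.

By [10, Proposition 4.5], if $f$ is proper and $S_\alpha(f)\neq\emptyset$, then the inequality in (2) holds exactly when $v\in(S_\alpha(f))^\infty$. Hence the function $f^{qx}(v)\doteq\inf\{\lambda:v\in(S_\lambda(f))^\infty\}$ of [14] satisfies
$$f^{qx}=\max\{f_o^\infty,\ \inf f\}.\tag{3}$$

We shall need the standard representation of a quasiconvex function by monotone functions of one variable. For $a\ne0$ put
$$f_a\doteq\operatorname{cl}\big(s\mapsto\inf\{f(x):a^\top x\ge s\}\big).$$

**Lemma 2.2.** *Let $f\in\mathcal Q$. Each $f_a$ is lsc and nondecreasing, and the following assertions hold:*

(a) $f(x)=\sup_{a\ne0}f_a(a^\top x)$ *for all $x$;*

(b) *if $f_q^\infty(v)\le\alpha\in\mathbb R$, then $f_a(s+t\,a^\top v)\le f_a(s)+\alpha t$ for all $s$ and all $t>0$.*

*Proof.* The function under the closure sign is nondecreasing, hence so is $f_a$.

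(a): Clearly $f_a(a^\top x)\le f(x)$. Take a real $\mu<f(x)$. By separation there are $a\ne0$ and $b<a^\top x$ such that $a^\top y\le b$ on $S_\mu(f)$. Then $f_a\ge\mu$ on $]b,+\infty[$, so $f_a(a^\top x)\ge\mu$.

(b): Before closure, the inequality follows by replacing $x$ with $x+tv$ in the infimum. It is preserved by taking lsc hulls. □

## 3 Classifying asymptotic functions

### 3.1 Closed families and Jensen conditions

A *pair* $(f,v)$ consists of a function $f\in\mathcal L$ and a vector of the space on which $f$ is defined. A family $\mathcal F$ of pairs is *closed* if it has the following properties:

(O1) $(f,A_0v)\in\mathcal F$ implies $(f\circ A,v)\in\mathcal F$;

(O2) if $(f_j,v)\in\mathcal F$ for all $j$, then $(\sup_jf_j,v)\in\mathcal F$, the empty family being allowed;

(O3) $(f,v)\in\mathcal F$ implies $(Af,A_0v)\in\mathcal F$;

(O4) if $(f_k,v)\in\mathcal F$ and $f_1\ge f_2\ge\cdots$, then $(\operatorname{cl}\inf_kf_k,v)\in\mathcal F$.

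Thus $T$ satisfies (R1)–(R4) if and only if, for each $\alpha\in\mathbb R$, the family
$$\mathcal F_\alpha(T)\doteq\{(f,v):f\in\mathcal Q,\ Tf(v)\le\alpha\}$$
is closed.

**Definition 3.1.** *A Jensen condition is a list $J=(\theta_1,\dots,\theta_k;\lambda_1,\dots,\lambda_k;t;\mu)$ of real numbers with $\sum_i\theta_i=1$. The pair $(f,v)$ satisfies $J$ if, for all $x_1,\dots,x_k$,*
$$f(x_i)<\lambda_i\quad(i=1,\dots,k)\quad\Longrightarrow\quad f\Big(\sum_{i=1}^k\theta_ix_i+tv\Big)\le\mu.\tag{4}$$
*We call $J$ valid on $\mathcal F$ if every pair in $\mathcal F$ satisfies it.*

**Proposition 3.2.** *The pairs satisfying a given set of Jensen conditions form a closed family.*

*Proof.* It suffices to consider one condition. Property (O1) holds because affine maps commute with affine combinations. Property (O2) holds because $\sup_jf_j(x_i)<\lambda_i$ implies $f_j(x_i)<\lambda_i$ for each $j$.

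For (O3), suppose that $Af(y_i)<\lambda_i$ for all $i$. There are sequences $(x_i^m)_m$ with $f(x_i^m)<\lambda_i$ and $Ax_i^m\to y_i$. The points $z^m\doteq\sum_i\theta_ix_i^m+tv$ satisfy $f(z^m)\le\mu$, and $Az^m\to\sum_i\theta_iy_i+tA_0v$. Hence $Af\le\mu$ at this limit.

For (O4), let $g\doteq\operatorname{cl}\inf_jf_j$ and suppose that $g(x_i)<\lambda_i$ for all $i$. Choose $x_i^m\to x_i$ with $\inf_jf_j(x_i^m)<\lambda_i$. Since the functions decrease, for each $m$ a single index $j$ works for all $i$. Therefore $g(\sum_i\theta_ix_i^m+tv)\le\mu$, and we let $m\to\infty$. □

There are no other closed families.

**Theorem 3.3.** *Let $\mathcal F$ be a closed family. A pair belongs to $\mathcal F$ if and only if it satisfies every Jensen condition valid on $\mathcal F$.*

*Proof.* Only sufficiency needs a proof. Let $(g,w)$ satisfy all the conditions valid on $\mathcal F$.

Suppose first that $g\equiv+\infty$. By (O2), the constant $-\infty$ on $\mathbb R$, with direction $0$, belongs to $\mathcal F$. Its image under the zero map of $\mathbb R$ equals $+\infty$ away from the origin. Composing this image with the constant map $x\mapsto1$ gives $(g,w)\in\mathcal F$.

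Otherwise, choose a sequence $(x_i,\lambda_i)_{i\ge1}$ that lies in the strict epigraph $\{(x,\lambda):g(x)<\lambda\}$ and is dense in it. Let
$$E_k\doteq\Big\{(\theta,t)\in\mathbb R^k\times\mathbb R:\ \sum_i\theta_i=1\Big\}.$$
We identify $E_k$ with $\mathbb R^k$ through the coordinates $(\theta_2,\dots,\theta_k,t)$, and denote by $e$ the unit vector of the variable $t$. Define
$$\Phi_k(\theta,t)\doteq\sup\Big\{f\Big(\sum_{i=1}^k\theta_iy_i+tv\Big):\ (f,v)\in\mathcal F,\ \ f(y_i)<\lambda_i\ \ (i\le k)\Big\}.$$
Each function under the supremum is the composition of $f$ with an affine map whose linear part sends $e$ to $v$. By (O1) and (O2), $(\Phi_k,e)\in\mathcal F$.

Put $L_k(\theta,t)\doteq\sum_{i\le k}\theta_ix_i+tw$ and $g_k\doteq L_k\Phi_k$. By (O3), $(g_k,w)\in\mathcal F$. These functions have three further properties.

*(i) $g_k\ge g$.* For every real $\mu\ge\Phi_k(\theta,t)$, the condition $(\theta;\lambda_1,\dots,\lambda_k;t;\mu)$ is valid on $\mathcal F$. Since $g(x_i)<\lambda_i$, we obtain $g\circ L_k\le\Phi_k$. As $g$ is lsc, this gives $g\le g_k$.

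*(ii) $g_k(x_i)\le\lambda_i$ for $i\le k$.* Indeed, $\Phi_k(\theta,0)\le\lambda_i$ when $\theta$ is the $i$th unit vector.

*(iii) $g_{k+1}\le g_k$.* The points admitted in the definition of $\Phi_{k+1}$ satisfy the first $k$ restrictions. Hence $\Phi_{k+1}((\theta,0),t)\le\Phi_k(\theta,t)$, while $L_{k+1}((\theta,0),t)=L_k(\theta,t)$.

By (iii) and (O4), the function $h\doteq\operatorname{cl}\inf_kg_k$ satisfies $(h,w)\in\mathcal F$. By (i), $h\ge g$. By (ii), the closed set $\operatorname{epi}h$ contains every $(x_i,\lambda_i)$, and hence it contains $\operatorname{epi}g$. Thus $h=g$. □

### 3.2 The general form of an asymptotic function

**Theorem 3.4.** *Let $T$ be an asymptotic operator. The following assertions are equivalent:*

(a) *$T$ satisfies* (R1)–(R4);

(b) *there is a function $\rho$, from the set of Jensen conditions to $\overline{\mathbb R}$, such that*
$$Tf(v)=\sup\{\rho(J):\ (f,v)\text{ violates }J\}\qquad\forall\,f\in\mathcal Q,\ \forall\,v.\tag{5}$$

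*Proof.* (b) ⟹ (a): The family $\mathcal F_\alpha(T)$ consists of the quasiconvex pairs that satisfy every $J$ with $\rho(J)>\alpha$. It is closed by Proposition 3.2.

(a) ⟹ (b): Set
$$\rho(J)\doteq\inf\{Tg(w):\ g\in\mathcal Q,\ (g,w)\text{ violates }J\}.$$
Then the right side of (5) is at most $Tf(v)$. Take a real $\alpha<Tf(v)$. By Theorem 3.3, $(f,v)$ violates some $J$ that is valid on $\mathcal F_\alpha(T)$. Every quasiconvex pair violating $J$ lies outside $\mathcal F_\alpha(T)$, so $\rho(J)\ge\alpha$. This proves (5). □

**Example 3.5.** The inequality $f_q^\infty(v)\le\alpha$ means that $f(x)<\lambda$ implies $f(x+tv)\le\lambda+\alpha t$, for all $\lambda$ and all $t>0$. The inequality $f_o^\infty(v)\le\alpha$ means the same with $\max\{\lambda,\alpha\}$ in place of $\lambda+\alpha t$. Hence both operators satisfy (R1)–(R4), by Proposition 3.2. So does the level-dependent function $f^\infty(\cdot;\lambda)$ of [10], once the strict sublevel set is used in its definition.

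## 4 Uniqueness of asymptotic functions

### 4.1 Extensions of the recession function via radial derivatives

We say that $T$ *extends the recession function* if $Tf=f^\infty$ for every proper lsc convex $f$. Consider three more rules:

(R5) $T(af+b)(sv)=as\,Tf(v)$ for $a,s>0$ and $b\in\mathbb R$;

(R6) $Tf(0)\le0$ for all $f\in\mathcal Q$;

(R7) $T(f+\ell)(v)\le Tf(v)+\ell(v)$ whenever $\ell$ is linear and $f,\ f+\ell\in\mathcal Q$.

By (1) and Example 3.5, $f_q^\infty$ satisfies (R1)–(R7). The next theorem does not require (R4).

**Theorem 4.1.** *Let $T$ extend the recession function, and let $f\in\mathcal Q$ be proper.*

(a) *If $T$ satisfies* (R1), (R2) *and* (R5), *then $Tf\ge f_q^\infty$.*

(b) *If $T$ satisfies* (R1)–(R3) *and* (R6), *then $Tf\le(f_q^\infty)_+$.*

(c) *If $T$ satisfies* (R1)–(R3) *and* (R5)–(R7), *then $Tf=f_q^\infty$.*

*Proof.* (a): Fix $x\in\operatorname{dom}f$ and $v$. For $s>0$ put $h_s(\tau)\doteq(f(x+s\tau v)-f(x))/s$, $\tau\in\mathbb R$. By (R1) and (R5), $Th_s(1)\le Tf(v)$. By (R2), the function
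$$h(\tau)\doteq\sup_{s>0}h_s(\tau)=f'_+(x;\tau v)$$
satisfies $Th(1)\le Tf(v)$. It is proper, lsc and positively homogeneous. Set $\beta\doteq h(1)$.

If $h(1)+h(-1)\ge0$, then $h$ is convex and $Th(1)=h^\infty(1)=\beta$. Otherwise $h$ is finite and $h(\tau)\le\beta\tau$ for all $\tau$, with equality at $0$. In that case
$$\beta\tau=\sup_{s\in\mathbb R}\{h(\tau-s)+\beta s\},$$
and (R1), (R2), (R5) give $\beta\le Th(1)$. In both cases $f'_+(x;v)\le Tf(v)$. Now take the supremum over $x$.

(b): Let $\iota:\mathbb R\to\overline{\mathbb R}$ equal $-\infty$ on $]-\infty,0]$ and $+\infty$ elsewhere. It is the image of the proper convex function $G(r,w)\doteq w+\delta_{]-\infty,0]}(r)$ under $(r,w)\mapsto r$. Since $G^\infty(c,-M)=-M$ for $c\le0$ and all $M$, (R3) yields
$$T\iota(c)=-\infty\qquad(c\le0).\tag{6}$$
An lsc nondecreasing function $\psi$ is the image of $\max\{\psi(u),\iota(r)\}$ under $(u,r)\mapsto u+r$. Using the direction $(0,c)$, together with (R1)–(R3), (R6) and (6), we get
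$$T\psi(c)\le0\qquad(c\le0).\tag{7}$$

Now let $\alpha>0$ be a real number with $f_q^\infty(v)\le\alpha$. By Lemma 2.2(a), (R1) and (R2), it suffices to prove that $T\psi(c)\le\alpha$ for $\psi=f_a$ and $c=a^\top v$. By (7) we may assume $c>0$.

Put $\kappa\doteq\alpha/c$. By Lemma 2.2(b), $\psi(s+t)\le\psi(s)+\kappa t$ for $t>0$. Moreover $\psi\not\equiv+\infty$, since $f$ is proper. Hence either $\psi\equiv-\infty$, in which case (R2) gives $T\psi(c)=-\infty$, or $\psi$ is finite and $\kappa$-Lipschitz. In the latter case define
$$\chi(u)\doteq\inf\{\lambda\in\mathbb R:\ \psi(u+\lambda/\kappa)\le\lambda\}.$$
The function $\lambda\mapsto\psi(u+\lambda/\kappa)-\lambda$ is continuous and nonincreasing. Therefore $S_\lambda(\chi)=S_\lambda(\psi)-\lambda/\kappa$, and so $\chi\in\mathcal Q$. We claim that
$$\psi(s)=\inf_{u+r=s}\max\{\chi(u),\kappa r\}.\tag{8}$$
If $\psi(s)\le\lambda$, the choice $r=\lambda/\kappa$ makes the maximum at most $\lambda$. Conversely, if $\chi(u)\le\lambda$ and $\kappa r\le\lambda$, then $\psi(u+r)\le\psi(u+\lambda/\kappa)\le\lambda$. This proves (8).

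Applying (R1)–(R3) and (R6) to (8), with the direction $(0,c)$, we obtain
$$T\psi(c)\le\max\{T\chi(0),\kappa c\}=\alpha.$$

(c): In view of (a) and (b), it remains to show that $f_q^\infty(v)\le\alpha<0$ implies $Tf(v)\le\alpha$. Again it suffices to bound $T\psi(c)$ for $\psi=f_a$ and $c=a^\top v$.

If $c<0$, Lemma 2.2(b) shows that $\varphi(s)\doteq\psi(s)-\alpha s/c$ is nondecreasing. Then (R7) and (7) give $T\psi(c)\le T\varphi(c)+\alpha\le\alpha$.

If $c\ge0$, each half-space $\{a^\top x\ge s\}$ contains the ray in the direction $v$ from each of its points. Along such a ray starting in $\operatorname{dom}f$, the function $f$ tends to $-\infty$. Hence either $\psi\equiv-\infty$, or $c=0$ and $\psi$ is a translate of $\iota$. In both cases $T\psi(c)=-\infty$, by (R2) or by (R1) and (6). □

**Remark 4.2.** (i) Parts (a) and (b) show that, even without (R7), the positive part of $Tf$ is determined. In particular $\{Tf\le0\}=R_q(f)$.

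(ii) Rule (R6) cannot be dropped. The operator equal to $f_q^\infty$ when $\operatorname{epi}f$ is convex, and to $+\infty$ otherwise, extends the recession function and satisfies all the other rules.

### 4.2 Asymptotic functions that depend only on the order of the values

Quasiconvexity is preserved by every increasing bijection $\varphi:\mathbb R\to\mathbb R$, which we extend by $\varphi(\pm\infty)=\pm\infty$. We call $T$ *ordinal* if $T(\varphi\circ f)=\varphi\circ Tf$ for all such $\varphi$. Put
$$T_1f\doteq-\infty,\qquad T_2f\doteq f_o^\infty,\qquad T_3f(v)\doteq\begin{cases}-\infty,&\text{if }f_o^\infty(v)=-\infty,\\+\infty,&\text{otherwise.}\end{cases}$$
Notice that $f_o^\infty(v)=-\infty$ means that $f$ is nonincreasing in the direction $v$.

**Theorem 4.3.** *Let $T$ be an asymptotic operator. The following assertions are equivalent:*

(a) *$T$ is ordinal, satisfies* (R1)–(R4), *and $Tf(0)=-\infty$ for all $f\in\mathcal Q$;*

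(b) *there are $i,j\in\{1,2,3\}$ such that $Tf(v)=\max\{T_if(v),T_jf(-v)\}$ for all $f$ and $v$.*

*Proof.* (b) ⟹ (a): This follows from (2), Proposition 3.2 and Example 3.5.

(a) ⟹ (b): Let $J$ be valid on $\mathcal F_0\doteq\mathcal F_0(T)$. Then $J$ holds for every pair $(f,0)$ with $f\in\mathcal Q$. We claim that
$$\theta_l\ge0\ \text{ for all }l,\qquad\lambda_l\le\mu\ \text{ whenever }\theta_l>0.\tag{9}$$
Take $c<\min\{\lambda_1,\dots,\lambda_k,\mu\}$, and test $J$ on $\mathbb R$ with $x_l=1$ and all other points equal to $0$. If $\theta_l<0$, the function $\max\{c,c-Ms\}$ violates $J$ for large $M$. If $\theta_l>0$ and $\mu<m<\lambda_l$, so does the function equal to $c$ for $s\le0$ and to $m$ for $s>0$. This proves (9).

Valid conditions with $t=0$ therefore hold for all quasiconvex pairs. Let $\mathcal J_+$ be the set of valid conditions with $t>0$. Set $i=1$ if $\mathcal J_+$ is empty, $i=3$ if some member of $\mathcal J_+$ has $\mu<0$, and $i=2$ otherwise. We show that, for $f\in\mathcal Q$,
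$$(f,v)\in\mathcal F_0\ \Longrightarrow\ T_if(v)\le0\ \Longrightarrow\ (f,v)\text{ satisfies every }J\in\mathcal J_+.\tag{10}$$
There is nothing to prove if $i=1$.

For the second implication, (9) and quasiconvexity give $f(z)\le\mu$ at $z\doteq\sum_l\theta_lx_l$. If $i=2$, then $f(z+tv)\le\max\{\mu,0\}=\mu$. If $i=3$, then $f(z+tv)\le f(z)\le\mu$.

For the first implication, fix $J\in\mathcal J_+$, with $\mu<0$ if $i=3$. Let $f(x)\le m\in\mathbb R$, where we require $m\ge0$ if $i=2$. For every small $\eta>0$ there is an increasing bijection $\varphi$ with
$$\varphi(0)\le0,\qquad\varphi(m)<\min_l\lambda_l,\qquad\varphi(m+\eta)\ge\mu.$$
Indeed, if $m\ge0$ an affine $\varphi$ will do. If $m<0$, then $\mu<0$, and we take $\eta<-m$, $\varphi(m+\eta)=\mu$ and $\varphi(0)=0$.

Since $T$ is ordinal, $(\varphi\circ f,v)\in\mathcal F_0$. Applying $J$ with all points equal to $x$ gives $f(x+tv)\le m+\eta$. Thus $S_m(f)+tv\subseteq S_m(f)$ for the value of $t$ occurring in $J$. By iteration and convexity, the inclusion holds for all $t>0$. This proves (10).

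The valid conditions with $t<0$ determine an index $j$ in the same manner. By Theorem 3.3,
$$Tf(v)\le0\iff\max\{T_if(v),T_jf(-v)\}\le0.$$
Applying this equivalence to $f-\alpha$, for every real $\alpha$, yields (b). □

By (3), the function $f^{qx}$ is obtained from $T_2f$ by truncation at $\inf f$.

## 5 Minimizing within a class of quasiconvex functions

We now look for the classes of functions on which more of the convex theory can be retained.

**Definition 5.1.** *A calculus class is a set $\mathcal C\subseteq\mathcal L$ that contains all affine functions and is stable under affine substitution, arbitrary suprema, the images $f\mapsto Af$, closed decreasing limits, and the maps $f\mapsto af+b$ with $a>0$ and $b\in\mathbb R$.*

Every calculus class contains the proper lsc convex functions, since these are suprema of affine functions.

For $L\ge1$ and $\gamma\in\,]0,1]$, let $\mathcal H(L,\gamma)$ consist of those $f\in\mathcal L$ such that, for all real $a\le b$ and all $\theta\in[0,1]$,
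$$f(x)\le a,\quad f(y)\le b\quad\Longrightarrow\quad f((1-\theta)x+\theta y)\le a+L\theta^\gamma(b-a).\tag{11}$$
The same class is obtained with strict inequalities in the premise. Hence $\mathcal H(L,\gamma)$ is a calculus class, by Proposition 3.2. Taking $a=b$ shows that it lies in $\mathcal Q$. It is strictly smaller than $\mathcal Q$, because it excludes the step function equal to $0$ for $s\le0$ and to $1$ for $s>0$.

### 5.1 The three kinds of classes

**Theorem 5.2.** *Let $\mathcal C$ be a calculus class. Exactly one of the following assertions holds:*

(a) $\mathcal C=\mathcal L$;

(b) $\mathcal C=\mathcal Q$;

(c) $\mathcal C\subseteq\mathcal H(2,\gamma)$ *for some $\gamma\in\,]0,1]$.*

*Proof.* The three cases exclude one another. The family of all pairs $(f,v)$ with $f\in\mathcal C$ is closed. Applying Theorem 3.3 to pairs $(g,0)$, we see that $\mathcal C$ is determined by its valid Jensen conditions with $t=0$. We consider only these conditions.

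As in the proof of (9), the convex functions $\max\{c,c-Ms\}$ show that every valid condition has nonnegative weights. The function $s\mapsto s$ shows that
$$\sum_i\theta_i\lambda_i\le\mu.\tag{12}$$
If each valid condition has only one positive weight, then by (12) each of them holds for every function. This gives (a).

Otherwise some valid condition has a weight $\theta\doteq\theta_j\in\,]0,1[$. Put $a_0\doteq\min_i\lambda_i$ and $b_0\doteq\lambda_j$. Taking $x_j=y$ and $x_i=x$ for $i\ne j$, we find that every $f\in\mathcal C$ satisfies
$$f(x)<a_0,\quad f(y)<b_0\quad\Longrightarrow\quad f((1-\theta)x+\theta y)\le\mu.\tag{13}$$
Apply (13) to $M(f-m)+a_0-1$ and let $M\to+\infty$. It follows that $S_m(f)$ is stable under $(x,y)\mapsto(1-\theta)x+\theta y$. A closed set with this property is convex: otherwise some open segment would miss the set while having both endpoints in it. Hence $\mathcal C\subseteq\mathcal Q$.

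If every valid condition has $\lambda_i\le\mu$ whenever $\theta_i>0$, then all quasiconvex functions satisfy these conditions. This gives (b).

In the remaining case, some valid condition has $\theta_j>0$ and $\lambda_j>\mu$. By (12), $\theta\doteq\theta_j<1$, and (13) holds with
$$a_0<b_0,\qquad\theta\le\frac{\mu-a_0}{b_0-a_0}<1.$$
Let $\beta$ be the larger of this ratio and $1/2$. Changing the values of $f$ affinely, and then passing to the limit in $a$ and $b$, we obtain for all $f\in\mathcal C$ and $a\le b$
$$f(x)\le a,\quad f(y)\le b\quad\Longrightarrow\quad f(x+\theta(y-x))\le a+\beta(b-a).$$
By iteration, $f(x+\theta^k(y-x))\le a+\beta^k(b-a)$ for all $k\ge0$.

Write $\beta=\theta^\gamma$, so that $\gamma\in\,]0,1]$. If $\theta^{k+1}<\tau\le\theta^k$, then $\beta^k\le\tau^\gamma/\beta\le2\tau^\gamma$. Quasiconvexity now gives
$$f(x+\tau(y-x))\le a+2\tau^\gamma(b-a),$$
which is (c). □

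### 5.2 Convexification and existence of solutions

A quasiconvex function need not become convex under any increasing change of scale [9]. Inequality (11) guarantees a substitute, with constants that do not depend on the dimension.

**Lemma 5.3.** *Let $f\in\mathcal H(L,\gamma)$ be proper, let $c\in\mathbb R$, and set $p\doteq2/\gamma$. There is a proper lsc convex function $g\ge0$ such that*
$$g^{1/p}\le(f-c)_+\le(2+2L)\,g^{1/p}.$$

*Proof.* The function $h\doteq(f-c)_+$ belongs to $\mathcal H(L,\gamma)$. By (11), for $z,y\in\operatorname{dom}h$ and $\eta\in[0,1]$,
$$h((1-\eta)z+\eta y)\le h(z)+L\eta^\gamma h(y).\tag{14}$$

Let $x=\sum_i\theta_ix_i$ be a convex combination of points of $\operatorname{dom}h$, and let $r>0$ satisfy $\sum_i\theta_ih(x_i)^p\le r^p$. For $j\ge1$ consider the points $x_i$ with $h(x_i)\le2^jr$. Their total weight $w_j$ is at least $1-2^{-jp}$. Let $z_j$ be their weighted mean. Then $h(z_1)\le2r$ by quasiconvexity, and $z_j=x$ for large $j$.

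We may write $z_{j+1}=(1-\eta)z_j+\eta y$, where
$$h(y)\le2^{j+1}r,\qquad\eta=1-w_j/w_{j+1}\le2^{-jp}.$$
By (14), $h(z_{j+1})\le h(z_j)+2L\,2^{-j}r$. Summation over $j\ge1$ gives $h(x)\le(2+2L)r$.

Consequently $h^p\le(2+2L)^p\operatorname{conv}(h^p)$, where $\operatorname{conv}$ denotes the convex hull of a function. Since $h^p$ is lsc, we may take $g\doteq\operatorname{cl}\operatorname{conv}(h^p)$. □

**Theorem 5.4.** *Let $\mathcal C\subseteq\mathcal Q$ be a calculus class. The following assertions are equivalent, where in* (c)–(g) *the function $f$ ranges over all proper members of $\mathcal C$:*

(a) $\mathcal C\ne\mathcal Q$;

(b) $\mathcal C\subseteq\mathcal H(2,\gamma)$ *for some $\gamma\in\,]0,1]$;*

(c) *there is $p\ge1$ such that, for every $f$ and every $c\in\mathbb R$, some lsc convex $g\ge0$ satisfies $g^{1/p}\le(f-c)_+\le6g^{1/p}$;*

(d) *every nonempty sublevel set of $f$ has asymptotic cone $R_q(f)$;*

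(e) *for every closed convex set $K$ meeting $\operatorname{dom}f$,*
$$\operatorname*{argmin}_Kf\ \text{ is nonempty and compact}\iff R_q(f)\cap K^\infty=\{0\};$$

(f) *$f$ is continuous on the interior of its domain;*

(g) *$f$ is semistrictly quasiconvex on its domain: if $f(x)<f(y)<+\infty$, then $f<f(y)$ on $]x,y[$.*

*Proof.* The implications (a) ⟹ (b) ⟹ (c) follow from Theorem 5.2 and Lemma 5.3.

(c) ⟹ (d): Let $S_c(f)\ne\emptyset$ and $\lambda>c$. With $g$ as in (c),
$$S_0(g)=S_c(f)\subseteq S_\lambda(f)\subseteq S_{(\lambda-c)^p}(g).$$
The first and last sets have the same asymptotic cone, because $g$ is convex. Thus all nonempty sublevel sets of $f$ have the same asymptotic cone, which must be $R_q(f)$.

(d) ⟹ (e): Every nonempty set $S_\lambda(f)\cap K$ has asymptotic cone $R_q(f)\cap K^\infty$. If this cone is $\{0\}$, these sets are compact, so the solution set is nonempty and compact. Conversely, a nonempty solution set is itself one of these sets.

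(b) ⟹ (f): Let $x$ be an interior point of $\operatorname{dom}f$. A closed ball of radius $r>0$ about $x$ lies in a simplex with vertices in $\operatorname{dom}f$. By quasiconvexity, $f\le b$ on this ball for some real $b$. For $z$ in the ball, (11) gives
$$f(z)\le f(x)+2(\|z-x\|/r)^\gamma(b-f(x)).$$
So $f$ is upper semicontinuous at $x$, and hence continuous there.

(b) ⟹ (g): Choose $\theta\in\,]0,1[$ with $2\theta^\gamma<1$. Put $z_0\doteq x$ and $z_{k+1}\doteq(1-\theta)z_k+\theta y$. By (11) and induction, $f(z_k)<f(y)$ for all $k$. Since $z_k\to y$, quasiconvexity gives the conclusion.

It remains to see that each of (e), (f) and (g) fails for $\mathcal Q$. The step function violates (f) and (g). For (e), consider
$$f(x_1,x_2)\doteq\begin{cases}-1,&\text{if }x_1=x_2=0,\\x_2/x_1,&\text{if }x_1>0,\ x_2\ge0,\\+\infty,&\text{elsewhere.}\end{cases}$$
Its nonempty sublevel sets are closed convex cones, so $f\in\mathcal Q$. Since $S_{-1}(f)=\{0\}$, we have $R_q(f)=\{0\}$. Nevertheless, $f$ has no minimizer on the line $x_2=1$. □

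**Example 5.5.** Two functions used in [10], both extended by $+\infty$ for $s<0$, lie on opposite sides of the dichotomy.

The function $\sqrt s$ belongs to $\mathcal H(1,\frac12)$, because
$$a^2+\theta(b^2-a^2)\le\big(a+\sqrt\theta\,(b-a)\big)^2\qquad(0\le a\le b).$$
Hence the calculus class it generates has all the properties in Theorem 5.4.

The function $s/(1+s)$ violates (d). Hence the calculus class it generates is the whole of $\mathcal Q$.

Existence theorems for quasiconvex polynomials are known, see [4, 16]. The next result is quantitative and extends to everything that the calculus builds from such polynomials.

**Corollary 5.6.** *Let $d\ge1$. Let $\mathcal P_d$ be the calculus class generated by the functions $P+\delta_K$, where $K$ is closed and convex and $P$ is a polynomial of degree at most $d$ that is quasiconvex on $K$. Then $\mathcal P_d\subseteq\mathcal H(d^2,1)$, and so $\mathcal P_d$ has all the properties in Theorem 5.4. Moreover, for every proper $f\in\mathcal P_d$ and every $c\in\mathbb R$ there is an lsc convex $g\ge0$ with*
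$$\sqrt g\le(f-c)_+\le(2+2d^2)\sqrt g.$$

*Proof.* By Lemma 5.3 and Theorem 5.4, it suffices to check (11) for the generators. Restricting to a segment, let $u$ be a quasiconvex polynomial of degree at most $d$ on $[0,1]$, with $u(0)\le a\le b$ and $u(1)\le b$. We may assume that $u(\theta)>a$.

Let $s_0$ be the last point of $[0,\theta]$ at which $u=a$. Quasiconvexity gives $u\ge u(\theta)$ on $[\theta,1]$ and $u\le b$ on $[0,1]$. Thus $a\le u\le b$ on $[s_0,1]$.

By Markov's inequality [7], a polynomial of degree at most $d$ with values in $[a,b]$ on an interval of length $l$ has derivative at most $d^2(b-a)/l$ in absolute value there. Therefore
$$u(\theta)-a\le d^2\,\frac{\theta-s_0}{1-s_0}\,(b-a)\le d^2\theta(b-a).\qquad\square$$

### 5.3 When the calculus is exact

For convex functions, the rules for maxima and affine substitutions hold with equality whenever the resulting function is proper. We determine the classes on which this persists. Let $\mathcal C_+$ denote the set of proper nonnegative members of $\mathcal C$. No rule other than the stated one is assumed in (a) below.

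**Theorem 5.7.** *Let $\mathcal C\subseteq\mathcal Q$ be a calculus class. The following assertions are equivalent:*

(a) *some operator $T$ on $\mathcal C_+$ satisfies $Tf=f^\infty$ for convex $f$, and $T\max\{f,g\}=\max\{Tf,Tg\}$ whenever $\max\{f,g\}$ is proper;*

(b) *for all $f\in\mathcal C_+$, all $x\in\operatorname{dom}f$ and all $v$,*
$$f_q^\infty(v)=\limsup_{t\to+\infty}\frac{f(x+tv)}t;$$

(c) *on $\mathcal C_+$, the operator $f\mapsto f_q^\infty$ satisfies* (R1) *and the rule for the maximum of two functions with equality, whenever the resulting function is proper.*

*Proof.* To obtain (c) from (b), apply the formula in (b) at a point of the domain of the resulting function. Clearly (c) implies (a).

Assume (a). Then $T$ is monotone, and $Tg\ge T0=0$. If $r$ is a closed ray with direction $e$ that starts in $\operatorname{dom}g$, then $\delta_r^\infty(e)=0$. Hence
$$Tg(e)=T\max\{g,\delta_r\}(e).\tag{15}$$

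The inequality $\ge$ in (b) follows from (1). For the reverse inequality, take a real $\alpha$ larger than the upper limit in (b). Then $\alpha>0$, and we must prove that $f_q^\infty(v)\le\alpha$.

By Lemma 2.2(a) and Example 3.5, it suffices to show that $(f_a)_q^\infty(a^\top v)\le\alpha$ for every $a\neq0$. This is clear when $a^\top v\le0$. After rescaling $a$, we may therefore suppose that $a^\top v=1$.

The function $\psi\doteq f_a$ belongs to $\mathcal C_+$, being the image of $\max\{f(y),\delta_{\{a^\top y\ge s\}}(y,s)\}$ under $(y,s)\mapsto s$. It is nondecreasing, and $\psi(a^\top x+t)\le f(x+tv)$. Thus $\psi$ is finite and $\limsup_{s\to+\infty}\psi(s)/s<\alpha$.

Fix $s_0$ and put $\varphi(u)\doteq(\psi(s_0+u)-\psi(s_0))_+$. Then $\varphi=0$ on $]-\infty,0]$, and there is $y_0>0$ such that $\varphi(u)\le\alpha(u+y_0)$ for all $u\ge0$. The function
$$g(s,y)\doteq\sup_{b>0}\ b\,\varphi(s/b-y),\qquad(s,y)\in\mathbb R^2,$$
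belongs to $\mathcal C_+$. It vanishes at $(0,0)$ and at $(0,y_0)$, and for $s>0$ it satisfies
$$g(s,0)=s\,\psi'_+(s_0;1),\qquad g(s,y_0)\le\alpha s.$$

Let $e\doteq(1,0)$. For the ray $r$ starting at $(0,0)$, the function $\max\{g,\delta_r\}$ is convex, so (15) gives $Tg(e)=\psi'_+(s_0;1)$. For the ray $r$ starting at $(0,y_0)$, it lies below the convex function $\alpha s+\delta_r$, so (15) gives $Tg(e)\le\alpha$. Since $s_0$ was arbitrary, $\psi_q^\infty(1)\le\alpha$. □

**Example 5.8.** Let $L>1$. An increasing function whose difference quotients lie in $[1/L,1]$ belongs to $\mathcal H(L,1)$. To check (11), move $x$ along the segment to the point where the level $a$ is crossed, and compare the slopes. Hence
$$f(s)\doteq\big(\min\{s,\ 1+(s-1)/L\}\big)_+$$
belongs to $\mathcal H(L,1)$. It satisfies $f_q^\infty(1)=1$, whereas $f(t)/t\to1/L$. By Theorem 5.7, no extension of the recession function obeys the maximum rule with equality on $\mathcal H(L,1)$. In particular, none does on $\mathcal Q$. This is why the rules of Section 2 are stated as inequalities.

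Exactness does not force convexity, as the last example shows.

**Example 5.9.** For $N\ge1$, $s>0$ and $\mu\in\mathbb R$, consider the Jensen condition with $t=0$, levels
$$\lambda_0=\mu-s,\qquad\lambda_j=\mu+2^js\quad(1\le j\le N),$$
and weights proportional to $w_0=1$ and $w_j=2^{-j}/(N+1)$. Let $\mathcal E$ consist of the functions in $\mathcal Q$ that satisfy all these conditions. Since $\sum_jw_j(\lambda_j-\mu)<0$, it contains the affine functions. By Proposition 3.2 it is a calculus class.

We check (b) of Theorem 5.7. Let $f\in\mathcal E_+$, and let $\alpha>\limsup_{\tau\to+\infty}f(x+\tau v)/\tau$ be real. Given $f(x')<\lambda$ and $\tau>0$, set $s\doteq\alpha\tau$ and $\mu\doteq\lambda+s$. There is $j_0\ge1$ such that $f(x+2^j\tau v)<\lambda_j$ for all $j\ge j_0$. Use these points for $j\ge j_0$, and the point $x'$ for $j<j_0$. As $N\to\infty$, their weighted mean tends to $x'+\tau v$. By lower semicontinuity, $f(x'+\tau v)\le\lambda+\alpha\tau$. Thus $f_q^\infty(v)\le\alpha$.

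To exhibit a nonconvex member, let $u:\mathbb R\to\mathbb R$ have derivative $u'(\lambda)=1+\frac16(1-|\lambda|)_+$. Since $u$ is not concave, $u^{-1}$ is not convex. Write
$$D_-\doteq\frac{u(\mu)-u(\mu-s)}s\ge1,\qquad D_r\doteq\frac{u(\mu+r)-u(\mu)}r.$$
The function $(1-|\lambda|)_+$ is $1$-Lipschitz and has integral $1$. Therefore $D_r-D_-\le\frac16\min\{2r,1/r\}$ for $r\ge s$. Summing over $r=2^js$, $1\le j\le N$, we get
$$\sum_{j=1}^ND_{2^js}\le ND_-+1\le(N+1)D_-.$$
This says that $\sum_jw_j(u(\lambda_j)-u(\mu))\le0$. Hence $u^{-1}\in\mathcal E$.
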